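# The price of not knowing the operator norm for iterations with prescribed coefficients in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study iterations whose coefficients are fixed in advance, without knowledge of the size of the operator. Let $\varepsilon(\ell)$ be the worst-case residual of the best point obtained from $n$ evaluations of a $1/\ell$-inverse strongly monotone operator, starting within distance one of a zero. We prove that $\int d\ell/\varepsilon(\ell)\le n+o(n)$ on every compact subinterval of $(0,\infty)$, uniformly in the coefficients. If the coefficients may depend on $n$, this is asymptotically the only restriction on a nondecreasing error bound. In particular, knowing $\ell$ only up to a factor $\Theta$ costs exactly the factor $1+\log\Theta$ as $n\to\infty$. The same inequality holds, and is sharp up to a factor $3$, for gradient methods in smooth convex minimization and for split feasibility problems in least-squares form, where inconsistent problems are allowed and $\ell=\|A\|$.

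**Keywords:** Halpern iteration, inverse strongly monotone mapping, lower complexity bound, split feasibility problem, unknown operator norm.

**2020 MSC:** 47H05, 47J25, 90C25, 90C60.

## 1. Introduction and Preliminaries

Let $H$ be a real Hilbert space. Recall that $F:H\to H$ is $\nu$-inverse strongly monotone if
$$\langle Fx-Fy,x-y\rangle\ge\nu\|Fx-Fy\|^2,\quad\forall x,y\in H.$$
Equivalently, $I-2\nu F$ is nonexpansive. When $\nu$ is known, a zero of $F$ can therefore be found by Halpern's iteration [11] or by Moudafi's viscosity method [18].

The split feasibility problem of Censor and Elfving [6] asks for $x\in C$ with $Ax\in Q$, where $C,Q$ are nonempty closed convex sets and $A$ is bounded and linear. It leads to the operator $F=A^*(I-P_Q)A$, and Byrne's algorithm [4] needs a step below $2/\|A\|^2$.

There are two ways to avoid estimating $\|A\|$. One is to compute the steps from the iterates [7, 16, 19]. The other is to prescribe coefficients that work for every operator. Yang and Zhang [23] followed the second way with
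$$x_{n+1}=P_C[\alpha_nf(x_n)+(1-\alpha_n)(x_n-\beta_nFx_n)],\tag{1.1}$$
where $\beta_n\to0$, $\alpha_n=o(\beta_n)$ and $\sum\alpha_n=\infty$. We ask how much speed the second way must lose.

A *prescribed method with $n$ evaluations* is a real strictly lower triangular $n\times n$ matrix $T$. It generates
$$x_k=x_1-\sum_{j<k}T_{kj}Fx_j,\quad 1\le k\le n.$$
The entries of $T$ are arbitrary. This covers (1.1) with $C=H$ and $f\equiv x_1$, as well as inertial terms, extragradient steps, restarts and grid searches over the step size.

For $\ell>0$, we consider three classes of operators, on arbitrary real Hilbert spaces.

- $\mathcal M_\ell$ consists of the $1/\ell$-inverse strongly monotone operators that have a zero. Here $\operatorname{res}(x)=\|Fx\|$.
- $\mathcal G_\ell$ consists of the $\ell^2$-Lipschitz gradients $F=\nabla\Phi$ of convex functions that have a minimizer. Here $\operatorname{res}(x)=(2\Phi(x)-2\min\Phi)^{1/2}$.
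- $\mathcal S_\ell\subset\mathcal G_\ell$ is the subclass given by $\Phi(x)=\frac12\operatorname{dist}(Ax,Q)^2$ with $\|A\|\le\ell$. These are the split feasibility problems with $C=H$ that have a least-squares solution.

For such a class $\mathcal F$, put
$$\varepsilon_T(\mathcal F)=\inf_{c\in\mathbb R^n}\ \sup\ \min\Big\{\operatorname{res}(x_1),\dots,\operatorname{res}(x_n),\operatorname{res}\Big(x_1-\sum_jc_jFx_j\Big)\Big\}.$$
The supremum is over $F\in\mathcal F$ and $x_1$ with $\operatorname{dist}(x_1,F^{-1}(0))\le1$. Thus the method is credited with its best iterate, and also with one final point tuned to the true $\ell$.

If $T$ may depend on $\ell$, the optimal value is asymptotic to $\ell/n$ on $\mathcal M_\ell$ [13, 15, 20] and to $\sqrt2\,\ell/n$ on $\mathcal G_\ell$ [8, 14]. Recent sharp results on prescribed coefficients, such as [10, 12], also take the Lipschitz constant as known. The closest earlier work is that of Arjevani and Shamir [1], who proved lower bounds for prescribed methods that know the Lipschitz constant but not the modulus of strong convexity. For stochastic problems, the cost of unknown parameters is studied in [5, 22].

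Taken one $\ell$ at a time, the optimal rates would allow a single method with error $O(\ell/n)$ for all $\ell$. We show that no such method exists, because the different values of $\ell$ share one budget. This resembles the logarithmic cost of universal restart strategies [17], but a prescribed method may reuse its evaluations in any linear way.

For affine operators, such reuse removes the cost entirely. Indeed, if $F$ has linear part $B$ and $x_{k+1}=x_k-Fx_k$, then $Fx_k=(I-B)^{k-1}Fx_1$, and the tuned final point can reproduce the optimal method for each $\ell$. So the usual polynomial lower bounds cannot give our result. We use instead the dual certificates of performance estimation [9, 21], which we regard as electrical networks and compare across different $\ell$.

**Notation.** Write $\operatorname{Re}M=(M+M^\top)/2$. The symbol $\preceq$ denotes the semidefinite order, and inequalities between vectors are entrywise. For $P\succ0$, let $|u|_P^2=u^\top Pu$, with operator norm $\|\cdot\|_P$. The *pivots* of $P$ are
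$$e_k(P)=\min\{|u|_P^2:\ u_l=0\text{ for }l<k,\ u_k=1\}.$$
The minimizer $v^k$ satisfies $(Pv^k)_k=e_k(P)$ and $(Pv^k)_l=0$ for $l>k$. Hence the $v^k$ are $P$-orthogonal and $\det P=\prod_k e_k(P)$. Pivots are monotone in $P$ and do not decrease on passing to a principal submatrix. Also $e_k(Z^\top PZ)=Z_{kk}^2e_k(P)$ for invertible lower triangular $Z$.

Call $M$ a *network matrix* if its off-diagonal entries are nonpositive, $M\mathbf1\ge0$ and $M^\top\mathbf1\ge0$. With $w_{ji}=-M_{ji}$, $w_{j0}=(M\mathbf1)_j$ and $u_0=0$, we have
$$(Mu)_j=\sum_{i\ne j}w_{ji}(u_j-u_i),\qquad 2u^\top Mu=\sum_{j\ge1}\sum_{i\ne j}w_{ji}(u_j-u_i)^2+\sum_{j\ge1}(M^\top\mathbf1)_ju_j^2,\tag{1.2}$$
where $i=0$ is included. If $\operatorname{Re}M\succ0$, all principal submatrices of $M$ have entrywise nonnegative inverses [3].

We need four lemmas. Throughout, $p=1$ refers to $\mathcal M_\ell$ and $p=2$ refers to $\mathcal G_\ell$.

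**Lemma 1.1.** *Let $\nu=\ell^{-p}$, and let $\epsilon$ exceed the worst-case value of $\min_{k\le n}\operatorname{res}(x_k)$ for the method $T$. Then there are a network matrix $M$ and a vector $a\ge0$ such that*
$$\operatorname{Re}M\succ0,\qquad \mathbf1^\top M\mathbf1=1,\qquad\operatorname{Re}(M(T+\nu I))\succeq aa^\top.$$
*If $p=1$, then $M$ is symmetric and $a^\top\mathbf1\ge\epsilon^{-1/2}$. If $p=2$, then $a=M\mathbf1/(\sqrt2\,\epsilon)$.*

*Proof.* Given vectors $d,g_1,\dots,g_n$, put $x_k=d-\sum_jT_{kj}g_j$ and $x_0=g_0=0$.

Let $p=1$. Consider the quantities
$$\langle g_j-g_i,x_j-x_i\rangle-\nu\|g_j-g_i\|^2\quad(0\le i<j\le n),\qquad \|g_k\|^2-\epsilon^2\|d\|^2\quad(1\le k\le n).$$
They are linear in the Gram matrix of $d,g_1,\dots,g_n$. Suppose all are nonnegative. Kirszbraun's extension theorem, applied to $x_k\mapsto x_k-2\nu g_k$, gives $F\in\mathcal M_\ell$ with $Fx_k=g_k$. By scaling and the choice of $\epsilon$, we get $d=0$. Then all $g_k$ vanish, by induction.

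By the minimax theorem on the Gram matrices of trace one, some nonnegative combination of these quantities is therefore a negative definite form. In scalar variables, it reads
$$g^\top M(d\mathbf1-Tg)-\nu g^\top Mg+\sum_k\tau_k(g_k^2-\epsilon^2d^2),$$
where $M$ is a symmetric network matrix and $\tau\ge0$. Negative definiteness forces $M$ to be invertible and $\tau\ne0$, so we may assume $\tau^\top\mathbf1=1$.

Put $m=\mathbf1^\top M\mathbf1$, $\lambda=M\mathbf1/m$ and $q=m/(2\epsilon)$. Maximizing over $d$ gives
$$g^\top M(T+\nu I)g\ge(\tau^\top g)^2+q^2(\lambda^\top g)^2\ge\frac{((\tau+q^2\lambda)^\top g)^2}{1+q^2}.$$
Replace $M$ by $M/m$ and take $a=(\tau+q^2\lambda)/\sqrt{m(1+q^2)}$. Then $(a^\top\mathbf1)^2\ge2q/m=1/\epsilon$.

Let $p=2$. Introduce further variables $f_k\ge0$, with $f_0=0$, and use the quantities
$$\langle g_j,x_j-x_i\rangle-f_j+f_i-\tfrac\nu2\|g_j-g_i\|^2\quad(i\ne j),\qquad f_k-\tfrac12\epsilon^2\|d\|^2\quad(k\ge1).$$
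By [21], the first family is nonnegative exactly when the triples $(x_k,g_k,f_k)$ are interpolated by a convex function with $1/\nu$-Lipschitz gradient. Argue as before, normalizing the trace plus $\sum f_k$ to one. We obtain multipliers $w_{ji},\tau_k\ge0$ with $\tau^\top\mathbf1=1$ for which the quadratic part is negative definite and every $f_k$ has a negative coefficient.

Define $M$ by the first formula in (1.2). The condition on $f_k$ says that $(M^\top\mathbf1)_k>w_{0k}+\tau_k$. So $M$ is a network matrix, $\operatorname{Re}M\succ0$ and $\mathbf1^\top M\mathbf1\ge1$. By (1.2), $\frac12\sum_{i,j\ge0}w_{ji}(g_j-g_i)^2\le g^\top Mg$. Maximizing over $d$ now gives
$$g^\top M(T+\nu I)g\ge(g^\top M\mathbf1)^2/(2\epsilon^2).$$
This inequality persists when $M$ is divided by $\mathbf1^\top M\mathbf1$. □

**Lemma 1.2.** *Let $P\succ0$ be a symmetric $N\times N$ network matrix, with pivots $e_k$ and minimizers $v^k$. Let $M$ be a network matrix with $\operatorname{Re}M\preceq\kappa P$. Then $0\le v^k\le\mathbf1$ and*
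$$\|Mv^k\|_1,\ \|M^\top v^k\|_1\le2\kappa N^2e_k.$$
*Consequently $|(v^l)^\top Mv^k|\le2\kappa N^2\min\{e_k,e_l\}$, and $|u^\top Mv|\le2\kappa N^3|u|_P|v|_P$ for all $u,v$.*

*Proof.* Truncation to $[0,1]$ does not increase $|\cdot|_P$, so $0\le v^k\le\mathbf1$. Write $v=v^k$ and fix a weight $w_{ji}$ of $M$. Put $\delta=|v_j-v_i|$ and
$$u_l=\min\{(v_l-\min\{v_i,v_j\})_+,\ \delta\}.$$
Then $u_l=0$ for $0\le l<k$, and $u_k=\delta$. Each difference $u_l-u_{l'}$ lies between $0$ and $v_l-v_{l'}$. Hence $u^\top Pu\le u^\top Pv=\delta e_k$.

By (1.2), $w_{ji}\delta^2\le2u^\top Mu\le2\kappa\delta e_k$. Summing $w_{ji}\delta\le2\kappa e_k$ over the $N^2$ weights bounds $\|Mv\|_1$. The same argument applies to $M^\top$. The last assertion follows by expansion in the $P$-orthonormal basis $v^k/\sqrt{e_k}$. □

**Lemma 1.3.** *Let $T$ be strictly lower triangular of order $N$, let $\nu>0$, and let $P=\operatorname{Re}M\succ0$. Suppose that $\operatorname{Re}(M(T+\nu I))\succeq0$ and $|u^\top Mv|\le\kappa|u|_P|v|_P$ for all $u,v$. Then*
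$$\|(T+(\nu+t)I)^{-1}\|_P\le\kappa/t\quad(t>0),\qquad\|T\|_P\le8\kappa\nu N^2.$$

*Proof.* The first bound follows from $t|u|_P^2\le u^\top M(T+(\nu+t)I)u$. It shows that the matrix polynomial $s\mapsto(I+sT)^{-1}$, of degree less than $N$, has norm at most $2\kappa$ on $[0,1/(2\nu)]$. Markov's inequality states that $\max|q'|\le(2N^2/h)\max|q|$ for polynomials of degree at most $N$ on an interval of length $h$. Apply it at $s=0$. □

**Lemma 1.4.** *Let $S_0,\dots,S_J$ be commuting lower triangular matrices of order $N$, where $S_j$ has constant diagonal $\sigma_j>0$. Let $\Lambda_0,\dots,\Lambda_J\succ0$, and let $\rho\ge1$ be an integer. Suppose that*

(i) *$\operatorname{Re}(\Lambda_jS_j)\succeq0$ for all $j$, and $\operatorname{Re}(\Lambda_0S_0)\succeq b_1b_1^\top+b_2b_2^\top$;*

(ii) *$\|S_0-S_j\|_{\Lambda_j}\le\sigma_0$ and $\Lambda_j\preceq e^\rho\Lambda_0$ for all $j$;*

(iii) *each $k\le N$ has a label $j(k)$ with $e_k(\Lambda_{j(k)})\ge e^{-\rho}e_k(\Lambda_0)$.*

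*Then, with a constant depending only on $J$,*
$$|b_1|^2_{\Lambda_0^{-1}}+|b_2|^2_{\Lambda_0^{-1}}\le\sum_{k=1}^N\sigma_{j(k)}+O\big(\sigma_0(N/\rho+\rho^6)\big).$$

*Proof.* After a lower triangular change of basis, $\Lambda_0=I$. Put $r=\rho^2$ and $s=\rho\sigma_0$, and define
$$V=(S_0-sI)(S_0+sI)^{-1},\qquad U=\Big(\frac{I-V}2\Big)^r,\qquad W=\Big(\frac{I+V}2\Big)^r.$$
By (i), $\|V\|\le1$. Hence $\|U\|,\|W\|\le1$ and $\|UW\|=\|((I-V^2)/4)^r\|\le2^{-r}$. The diagonal of $U$ equals $(1+1/\rho)^{-r}\ge e^{-\rho}$.

For $0\le t\le t_1=r/(2\sigma_0)$, set
$$E_j=e^{t(S_0-S_j)}U,\qquad X(t)=I+\sum_{j\ge1}E_j^\top\Lambda_jE_j.$$
By (i) and commutativity, $\frac12X'\preceq\operatorname{Re}((X-I)S_0)$. Therefore
$$\tfrac12(\log\det X)'\le N\sigma_0-b_1^\top X^{-1}b_1-b_2^\top X^{-1}b_2.\tag{1.3}$$

Let $b$ be $b_1$ or $b_2$, and put $y=Wb$. By (ii),
$$y^\top Xy\le(1+Je^{r+\rho}4^{-r})|b|^2\le(1+O(1/\rho))|b|^2.$$
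For $z=(S_0+sI)^{-1}u$, we have $(b^\top z)^2\le z^\top u-s|z|^2\le|u|^2/(4s)$. Since
$$I-W=s(S_0+sI)^{-1}\sum_{l=0}^{r-1}\Big(\frac{I+V}2\Big)^l,$$
it follows that $b^\top y\ge|b|^2-\frac12r\sqrt s\,|b|$.

Now use $(b^\top y)^2\le(b^\top X^{-1}b)(y^\top Xy)$, together with $|b|^2\le\operatorname{tr}S_0=N\sigma_0$ and $\rho^{5/2}\sqrt N\le N/\rho+\rho^6$. We obtain
$$b^\top X^{-1}b\ge|b|^2-O\big(\sigma_0(N/\rho+\rho^6)\big).\tag{1.4}$$

On the other hand, $\log\det X(0)\le N\log(1+Je^\rho)$, while (iii) gives
$$\log e_k(X(t_1))\ge2t_1(\sigma_0-\sigma_{j(k)})-3\rho.$$
Thus the mean of the left side of (1.3) over $[0,t_1]$ is at least $\sum_k(\sigma_0-\sigma_{j(k)})-O(\sigma_0N/\rho)$. Together with (1.4), this proves the lemma. □

## 2. Main results

**Theorem 2.1.** *Let $0<\ell_-<\ell_+<\infty$ and $\delta>0$. There is $n_0$ such that every prescribed method $T$ with $n\ge n_0$ evaluations satisfies*
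$$\int_{\ell_-}^{\ell_+}\frac{d\ell}{\varepsilon_T(\mathcal M_\ell)}\le(1+\delta)n.$$

*Proof.* We assign each evaluation to at most one scale, and show that it can help only at that scale and below. Everything before Step 4 is written for both $p=1$ and $p=2$, so that it can be reused.

Fix $\theta>1$ and an integer $\omega\ge1$. Put $\ell_j=\theta^{j-1}\ell_-$ and $\nu_j=\ell_j^{-p}$ for $1\le j\le J$, where $\ell_J\ge\ell_+$. All $O$ and $o$ terms depend only on these data, and never on $T$.

Let $\epsilon_j$ be any number exceeding the value of $\varepsilon_T$ at $\ell_j$. Append to $T$ a suitable tuned final point for each $\ell_j$, so that Lemma 1.1 applies with $\epsilon_j$. This replaces $n$ by $n+J$, which we again call $n$. We shall find integers $n_j\ge0$ with $\sum n_j\le n$ and
$$\frac1{\epsilon_i}\le\sum_{j\ge i}\frac{n_j}{\ell_j}+\frac{Jn}{\omega\ell_1}+o(n),\quad1\le i\le J.\tag{2.1}$$

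This suffices. Multiply (2.1) by $\ell_i-\ell_{i-1}$, where $\ell_0=0$, sum over $i$, and let each $\epsilon_i$ decrease to the value of $\varepsilon_T$ at $\ell_i$. Since $\varepsilon_T$ is nondecreasing in $\ell$, the integral is at most
$$\theta\Big(1+\frac{J\ell_J}{\omega\ell_1}+o(1)\Big)n.$$
It remains only to choose $\theta$ close to $1$ and then $\omega$ large.

**Step 1. Labels.** Let $M_j^0,a_j$ be given by Lemma 1.1, and put
$$M_i=M_i^0+\frac1n\sum_{j>i}M_j^0.$$
Since $\nu_j$ decreases with $j$,
$$\operatorname{Re}(M_i(T+\nu_iI))\succeq a_ia_i^\top,\qquad\operatorname{Re}M_j\preceq n\operatorname{Re}M_i\ \ (j\ge i),\qquad\mathbf1^\top M_i\mathbf1\le1+J/n.\tag{2.2}$$
Write $e_{k,j}=e_k(\operatorname{Re}M_j)$.

Start from $R_0=\lceil\log^2n\rceil$ and put $R_{l+1}=R_l^{16}$. For some $R\in\{R_0,\dots,R_{\omega-1}\}$, at most $Jn/\omega$ pairs $(k,j)$ satisfy
$$R<|\log e_{k,j}|\le R^{16}.$$
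Call $k$ *exceptional* if it occurs in such a pair. Note that $\log^2n\le R\le(\log n)^{O(1)}$.

Let $j(k)$ be the largest $j$ with $e_{k,j}\ge e^{-R}$, or $0$ if there is none. Let $n_j$ be the number of indices $k$ with $j(k)=j$. From now on, fix $i$ and consider only $j\ge i$.

**Step 2. Blocks.** Let $M$ be a network matrix with $\operatorname{Re}M\succ0$. Partition it after the $q$-th coordinate, and set
$$M^{[q]}=M_{11}-M_{12}M_{22}^{-1}M_{21},\qquad E_qu=(u,-M_{22}^{-\top}M_{12}^\top u).$$
Then $E_q$ is entrywise nonnegative, and
$$(E_qu)^\top Mx=u^\top M^{[q]}x_{\le q},\qquad\mathbf1-E_q\mathbf1=\big(0,M_{22}^{-\top}(M^\top\mathbf1)_{>q}\big)\ge0.\tag{2.3}$$
In particular, $M^{[q]}\mathbf1=E_q^\top M\mathbf1\ge0$. Applying this also to $M^\top$ shows that $M^{[q]}$ is a network matrix.

Divide $\{1,\dots,n\}$ into consecutive blocks of length $R^7$, the last possibly shorter. For a block $\mathcal I=\{q+1,\dots,q'\}$, let $M_{j,\mathcal I}$, $P_{j,\mathcal I}$ and $T_{\mathcal I}$ be the principal submatrices on $\mathcal I$ of $M_j^{[q']}$, $(\operatorname{Re}M_j)^{[q']}$ and $T$. The first two are network matrices.

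The number $u^\top P_{j,\mathcal I}u$ is the minimum of $x^\top M_jx$ over $x$ with $x_{\le q}=0$ and $x_{\mathcal I}=u$. Hence $P_{j,\mathcal I}$ has pivots $e_{k,j}$, $k\in\mathcal I$. Using the minimizing $x$ in (2.3), the last assertion of Lemma 1.2, and then (2.2), we get
$$P_{j,\mathcal I}\preceq\operatorname{Re}M_{j,\mathcal I}\preceq4n^6P_{j,\mathcal I}\preceq4n^7P_{i,\mathcal I}.\tag{2.4}$$

Test the first inequality of (2.2) for $M_j$ on its extensions $E_{q'}u$, with $u$ supported on $\mathcal I$. Since $T$ is lower triangular, (2.3) gives
$$\operatorname{Re}(M_{j,\mathcal I}(T_{\mathcal I}+\nu_jI))\succeq0,\qquad\operatorname{Re}(M_{i,\mathcal I}(T_{\mathcal I}+\nu_iI))\succeq a_{\mathcal I}a_{\mathcal I}^\top,\tag{2.5}$$
where $a_{\mathcal I}=(E_{q'}^\top a_i)_{\mathcal I}$. Here and below, $E_q$ is the extension for $M_i$. Define
$$\mu_q=a_i^\top E_q\mathbf1,\qquad m_q=(M_i\mathbf1)^\top E_q\mathbf1,\qquad c_{\mathcal I}=\big((M_i^{[q']})^\top\mathbf1\big)_{\mathcal I},$$
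with $\mu_0=m_0=0$. Then
$$0\le c_{\mathcal I}\le M_{i,\mathcal I}^\top\mathbf1,\qquad\mathbf1^\top c_{\mathcal I}\le m_{q'}\le1+J/n.\tag{2.6}$$

Extending from $q$ to $n$ is the same as extending from $q$ to $q'$ with $M_i^{[q']}$ and then applying $E_{q'}$. The second identity in (2.3) therefore gives
$$\mu_{q'}-\mu_q=a_{\mathcal I}^\top M_{i,\mathcal I}^{-\top}c_{\mathcal I}\ge0.\tag{2.7}$$
If $M_i$ is symmetric, it gives in the same way
$$m_{q'}-m_q=c_{\mathcal I}^\top M_{i,\mathcal I}^{-1}c_{\mathcal I}.\tag{2.8}$$

**Step 3. Removing very large and very small pivots.** Fix a block. Let $v^k$ be the pivot minimizers of $P_{i,\mathcal I}$, and let $Z$ have columns $v^k/\sqrt{e_{k,i}}$. Put
$$\tilde M_j=Z^\top M_{j,\mathcal I}Z,\qquad\tilde T=Z^{-1}T_{\mathcal I}Z,\qquad\tilde a=Z^\top a_{\mathcal I},\qquad\tilde c=Z^\top c_{\mathcal I}.$$
Then $\operatorname{Re}\tilde M_i\succeq I$. Lemma 1.2, (2.4) and (2.6) yield
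$$|(\tilde M_j)_{kl}|\le n^{O(1)}e^{-|\log e_{k,i}-\log e_{l,i}|/2},\qquad|\tilde c_k|\le n^{O(1)}e^{-|\log e_{k,i}|/2}.\tag{2.9}$$
Lemma 1.3 and (2.5) give $\|\tilde T\|,|\tilde a|\le n^{O(1)}$.

The block has at most $R^7$ elements. So there is $R'\in[R,R^{16}]$ such that $(R',R'+R^8]$ contains none of the numbers $|\log e_{k,i}|$, $k\in\mathcal I$. Put
$$K=\{k\in\mathcal I:|\log e_{k,i}|\le R'\},$$
and let $T',a',c'$ be the restrictions of $\tilde T,\tilde a,\tilde c$ to $K$.

By (2.9), the entries of $\tilde M_j$ between $K$ and $\mathcal I\setminus K$ have size at most $n^{O(1)}e^{-R^8/2}$. So do the entries of $\tilde c$ outside $K$. Hence (2.5) holds for the restricted matrices, up to an error of this size.

We now remove that error. Let $D=\operatorname{diag}(\gamma,\gamma^2,\dots,\gamma^{|K|})$, where $1/\gamma$ is a sufficiently large fixed power of $n$. Since $T'$ is strictly lower triangular, $\|D^{1/2}T'D^{-1/2}\|\le\nu_J/2$. Consequently,
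$$\operatorname{Re}(D(T'+\nu_jI))\succeq\tfrac12\nu_JD\succeq n^{-O(R^7)}I.$$
Define
$$M_j'=(\tilde M_j)_{KK}+e^{-R^8/4}D,\qquad P_j'=\operatorname{Re}M_j'.$$
As $R^7\log n=o(R^8)$, for large $n$ we have exactly
$$\operatorname{Re}(M_j'(T'+\nu_jI))\succeq0,\qquad\operatorname{Re}(M_i'(T'+\nu_iI))\succeq a'a'^\top.\tag{2.10}$$
By (2.4), we also have
$$P_i'\succeq I,\qquad P_j'\preceq n^{O(1)}I,\qquad e_k(P_j')\ge e_{k,j}/e_{k,i}.\tag{2.11}$$

Both $\tilde M_i$ and the direct sum of $M_i'$ with $(\tilde M_i)_{\mathcal I\setminus K,\mathcal I\setminus K}$ have inverses of norm at most one. They differ by at most $n^{O(1)}e^{-R^8/4}$. Thus (2.7) becomes
$$\mu_{q'}-\mu_q=a'^\top(M_i')^{-\top}c'+O(n^{-3}).\tag{2.12}$$
If $K$ is empty, the main term is zero.

A nonexceptional $k\in K$ has $|\log e_{k,i}|\le R$. Therefore
$$j(k)\ge i,\qquad e_k(P'_{j(k)})\ge e^{-2R}.\tag{2.13}$$
When applying Lemma 1.4, we let $i$ play the role of $0$, take $\rho=3R$, and give the exceptional indices the label $i$. For a sufficiently large constant $c_0$, put
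$$\Sigma_{\mathcal I}=\sum_{k\in\mathcal I,\ j(k)\ge i}\frac1{\ell_{j(k)}}+\frac{\#\{k\in\mathcal I\text{ exceptional}\}}{\ell_1}+c_0R^6.$$
There are at most $n/R^7+1$ blocks, so
$$\Sigma_{\mathcal I}=O(R^7),\qquad\sum_{\mathcal I}\Sigma_{\mathcal I}\le\sum_{j\ge i}\frac{n_j}{\ell_j}+\frac{Jn}{\omega\ell_1}+o(n).\tag{2.14}$$

**Step 4. The case $p=1$.** Now the $M_j'$ are symmetric. Apply Lemma 1.4 with
$$\Lambda_j=M_j',\qquad S_j=T'+\nu_jI,\qquad b_1=a',\qquad b_2=0.$$
Its hypotheses follow from (2.10), (2.11), (2.13) and $n^{O(1)}\le e^R$. We obtain $a'^\top(M_i')^{-1}a'\le\Sigma_{\mathcal I}$.

Since $M_i'\succeq(\tilde M_i)_{KK}$, (2.8) gives
$$c'^\top(M_i')^{-1}c'\le\tilde c^\top\tilde M_i^{-1}\tilde c=m_{q'}-m_q.$$
Sum (2.12) over the blocks and use the Cauchy–Schwarz inequality twice:
$$\epsilon_i^{-1/2}\le a_i^\top\mathbf1=\mu_n\le\Big(m_n\sum_{\mathcal I}\Sigma_{\mathcal I}\Big)^{1/2}+o(1).$$
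As $m_n\le1+J/n$, (2.14) gives (2.1). □

Next, we show that the constant in Theorem 2.1 is exact and that the budget can be distributed freely.

**Theorem 2.2.** *Let $w:(0,\infty)\to[0,\infty)$ be nonincreasing, with $\int_0^\infty w\le1$. For every $n\ge1$, there is a prescribed method $T$ with $n$ evaluations such that*
$$n\,w(\ell)\,\varepsilon_T(\mathcal M_\ell)\le1,\quad\forall\ell>0.$$

*Proof.* We may assume that $w$ is left continuous. The function
$$\Pi(\ell)=\ell w(\ell)+\int_\ell^\infty w(s)\,ds$$
is nonincreasing, left continuous and at most $1$, and it tends to $0$ at infinity. Put $L_k=\max\{\ell:n\Pi(\ell)\ge k\}$ for those $k\ge1$ for which this set is nonempty. There are at most $n$ such $k$, and any remaining evaluations are arbitrary.

The $L_k$ are nonincreasing, and exactly $N(\ell)=\lfloor n\Pi(\ell)\rfloor$ of them are at least $\ell$. By Fubini's theorem, $w(\ell)=\Pi(\ell)/\ell-\int_\ell^\infty\Pi(s)s^{-2}ds$. Hence
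$$\sum_{k\le N(\ell)}\frac1{L_k}=\frac{N(\ell)}\ell-\int_\ell^\infty\frac{N(s)}{s^2}\,ds\ge nw(\ell)-\frac1\ell.\tag{2.15}$$

Put $s_k=\sum_{j<k}1/L_j$, and define
$$x_{k+1}=\alpha_kx_1+(1-\alpha_k)(x_k-\beta_kFx_k),\qquad\alpha_k=\frac1{2+L_ks_k},\quad\beta_k=\frac2{L_k}.\tag{2.16}$$
We use a variable-step form of the known potential argument for Halpern's iteration [7, 15]. Let $F\in\mathcal M_\ell$, $g_k=Fx_k$ and $V_k=s_k\|g_k\|^2+\langle g_k,x_k-x_1\rangle$. For $k\le N(\ell)$,
$$\tfrac12\beta_k\|g_{k+1}-g_k\|^2\le\langle g_{k+1},x_{k+1}-x_k\rangle-\langle g_k,x_{k+1}-x_k\rangle.$$
In the two inner products, substitute respectively the two expressions
$$x_{k+1}-x_k=-\frac{\alpha_k}{1-\alpha_k}(x_{k+1}-x_1)-\beta_kg_k=-\alpha_k(x_k-x_1)-(1-\alpha_k)\beta_kg_k.$$
This gives $V_{k+1}\le(1-\alpha_k)V_k$. Since $V_1=0$, we have $V_k\le0$ at $k=N(\ell)+1$.

For any zero $x^*$, add $\|g_k\|^2/\ell\le\langle g_k,x_k-x^*\rangle$ to this inequality. We obtain $(s_k+1/\ell)\|g_k\|\le\|x_1-x^*\|$. Now apply (2.15). □

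**Remark 2.3.** The extremal method (2.16) has the form (1.1), but its steps are nondecreasing. Its later iterates may be unstable. The guarantee is obtained by keeping the point with the smallest residual, which requires no knowledge of $\ell$.

**Corollary 2.4.** *Let $c:(0,\infty)\to(0,\infty]$ be nondecreasing. There are prescribed methods $T_n$ with $n$ evaluations such that $\limsup_n n\,\varepsilon_{T_n}(\mathcal M_\ell)\le c(\ell)$ for every $\ell>0$ if and only if*
$$\int_0^\infty\frac{d\ell}{c(\ell)}\le1.$$
*Moreover, for every $\Theta\ge1$, with the infimum taken over prescribed methods with $n$ evaluations,*
$$\lim_{n\to\infty}\ \inf_T\ \sup_{1\le\ell\le\Theta}\frac{n\,\varepsilon_T(\mathcal M_\ell)}{\ell}=1+\log\Theta.$$

*Proof.* The equivalence follows from Theorems 2.1 and 2.2 and Fatou's lemma.

If the displayed supremum is at most $\kappa$, monotonicity gives
$$\int_\eta^\Theta \frac{d\ell}{\varepsilon_T(\mathcal M_\ell)}\ge\frac n\kappa(1-\eta+\log\Theta),\quad0<\eta<1.$$
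Theorem 2.1 then gives the lower bound. For the upper bound, take $w(\ell)=1/((1+\log\Theta)\max\{1,\ell\})$ on $(0,\Theta]$, and $w=0$ elsewhere. □

Next, we turn to the split feasibility problem and to smooth convex minimization.

**Theorem 2.5.** *Every prescribed method satisfies $\varepsilon_T(\mathcal S_\ell)=\varepsilon_T(\mathcal G_\ell)$ for all $\ell>0$. Moreover:*

(a) *Given $0<\ell_-<\ell_+<\infty$ and $\delta>0$, there is $n_0$ such that every prescribed method with $n\ge n_0$ evaluations satisfies*
$$\int_{\ell_-}^{\ell_+}\frac{d\ell}{\varepsilon_T(\mathcal S_\ell)}\le(1+\delta)n.$$

(b) *For every $w$ as in Theorem 2.2 and every $n\ge1$, some prescribed method with $n$ evaluations satisfies $n\,w(\ell)\,\varepsilon_T(\mathcal S_\ell)\le3$ for all $\ell>0$.*

*Proof.* Let $\nabla\Phi\in\mathcal G_\ell$ with $\min\Phi=0$. A convex function with nonexpansive gradient is a Moreau envelope [2, Chapter 18]. So there is a lower semicontinuous convex function $h\ge0$ with
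$$\Phi(x)=\min_y\{h(y)+\tfrac12\|\ell x-y\|^2\}.$$
For $t>0$, put $Ax=(\ell x,0)\in H\times\mathbb R$ and $Q_t=\{(y,s):s\ge t+h(y)/t\}$. The function
$$\Phi_t(x)=\tfrac12\operatorname{dist}(Ax,Q_t)^2-\tfrac12t^2=\min_y\Big\{h(y)+\frac{h(y)^2}{2t^2}+\tfrac12\|\ell x-y\|^2\Big\}$$
satisfies $\Phi\le\Phi_t\le\Phi+\Phi^2/(2t^2)$, so it has the same minimizers as $\Phi$. All the gradients are $\ell^2$-Lipschitz, and hence $\nabla\Phi_t\to\nabla\Phi$ uniformly on bounded sets as $t\to\infty$. Thus the finitely many iterates and their residuals converge, and the two worst cases agree.

(a) Use Steps 1–3 above with $p=2$. We must prove (2.1), and may assume that $\epsilon_i\le n^{-1/2}$. In a fixed block, put
$$Y_j=T'+(\nu_j+1/n)I,\qquad S_j=Y_j^{1/2},\qquad\Lambda_j=\operatorname{Re}(M_j'S_j).$$
The principal roots $S_j$ are polynomials in $T'$, with diagonals $\sigma_j=1/\ell_j+O(1/n)$. Direct expansion and (2.10) give
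$$2\operatorname{Re}(\Lambda_jS_j)=\operatorname{Re}(M_j'Y_j)+S_j^\top P_j'S_j\succeq\tfrac1nP_j'.\tag{2.17}$$
As $S_j$ has positive spectrum, Lyapunov's theorem shows that $\Lambda_j\succ0$.

We first compare $\Lambda_j$ with $P_j'$. Lemma 1.2, applied to $M_{j,\mathcal I}$ and its real part, gives $|u^\top M_j'v|\le2n^3|u|_{P_j'}|v|_{P_j'}$. Indeed, such a bound survives a change of basis, a restriction, and the addition of a positive semidefinite matrix. Lemma 1.3 and the formula
$$S_j=\frac1\pi\int_0^\infty t^{-1/2}Y_j(Y_j+tI)^{-1}\,dt$$
now give $\|S_j\|_{P_j'}\le n^{O(1)}$. Hence $\Lambda_j\preceq n^{O(1)}P_j'$. Conversely, (2.17) gives
$$|u|_{P_j'}^2\le2n|u|_{\Lambda_j}|S_ju|_{\Lambda_j}\le n^{O(1)}|u|_{\Lambda_j}|u|_{P_j'},$$
so $P_j'\preceq n^{O(1)}\Lambda_j$. By (2.11) and (2.13), the domination and pivot hypotheses of Lemma 1.4 hold with $\rho=3R$.

Next, $S_i-S_j=\phi(S_j)$, where $\phi(z)=(z^2+\nu_i-\nu_j)^{1/2}-z$. For $z$ in the open right half-plane, this square root lies in the same quadrant as $z$. Therefore $|\phi(z)|^2\le\nu_i-\nu_j\le\sigma_i^2$. The half-plane form of von Neumann's inequality states that $\|\phi(S)\|_\Lambda\le\sup_{\operatorname{Re}z>0}|\phi(z)|$ for bounded analytic $\phi$, whenever $\operatorname{Re}(\Lambda S)\succ0$ and $\Lambda\succ0$. Thus $\|S_i-S_j\|_{\Lambda_j}\le\sigma_i$.

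Finally, (1.2) and (2.6) show that
$$\operatorname{Re}M_{i,\mathcal I}\succeq\tfrac12\operatorname{diag}(c_{\mathcal I})\succeq c_{\mathcal I}c_{\mathcal I}^\top/(2m_{q'}),$$
so $P_i'\succeq c'c'^\top/(2m_{q'})$. By (2.10) and the identity in (2.17), Lemma 1.4 applies with
$$b_1=a'/\sqrt2,\qquad b_2=S_i^\top c'/(2\sqrt{m_{q'}}).$$
Since $M_i'S_i$ has real part $\Lambda_i$, we conclude that
$$a'^\top(M_i')^{-\top}c'=2\sqrt{2m_{q'}}\;b_1^\top(M_i'S_i)^{-\top}b_2\le2\sqrt{2m_{q'}}\,|b_1|_{\Lambda_i^{-1}}|b_2|_{\Lambda_i^{-1}}\le\sqrt{2m_{q'}}\,\Sigma_{\mathcal I}.$$

Put $\xi_q=\sqrt2\,\epsilon_i\mu_q=(M_i^0\mathbf1)^\top E_q\mathbf1$. These numbers increase from $0$ to $1$, and $m_q\le\xi_q+J/n$. By (2.12),
$$\xi_{q'}-\xi_q\le2\epsilon_i\sqrt{\xi_{q'}+J/n}\;\Sigma_{\mathcal I}+O(n^{-3}).$$
The increments are $O(R^7/\sqrt n)=o(1)$. Divide by $\sqrt{\xi_{q'}+J/n}$ and sum over the blocks. The left side is then at least $\int_0^1(\xi+o(1))^{-1/2}d\xi=2-o(1)$. Hence
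$$1/\epsilon_i\le(1+o(1))\sum_{\mathcal I}\Sigma_{\mathcal I},$$
and (2.14) gives (2.1).

(b) Take the numbers $L_k$ from the proof of Theorem 2.2, and use Nesterov's acceleration with variable steps (compare [19]). Start with $y_1=z_1=x_1$ and $t_1=0$. Define $\gamma_k>0$ and $t_{k+1}$ by $L_k^2\gamma_k^2=t_k+\gamma_k=t_{k+1}$, and set
$$x_k=\frac{t_ky_k+\gamma_kz_k}{t_{k+1}},\qquad y_{k+1}=x_k-\frac{Fx_k}{L_k^2},\qquad z_{k+1}=z_k-\gamma_kFx_k.$$
Let $\Phi(x^*)=\min\Phi=0$. For $k\le N(\ell)$, the descent lemma and convexity give
$$t_{k+1}\Phi(y_{k+1})\le t_k\Phi(y_k)+\gamma_k\langle Fx_k,z_k-x^*\rangle-\tfrac12\gamma_k^2\|Fx_k\|^2.$$
So $2t_k\Phi(y_k)+\|z_k-x^*\|^2$ does not increase up to $k=N(\ell)+1$.

Also $\sqrt{t_{k+1}}-\sqrt{t_k}\ge1/(2L_k)$. Take $y_{N(\ell)+1}$ as the final point, and write $\varepsilon=\varepsilon_T(\mathcal S_\ell)$. By (2.15), $(nw(\ell)-1/\ell)\varepsilon\le2$. The point $x_1$ shows that $\varepsilon\le\ell$. Together, these prove (b). □

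Finally, we remove the dependence on the number of evaluations. For an infinite strictly lower triangular matrix $T$, let $T_{(n)}$ be its leading $n\times n$ part.

**Corollary 2.6.** *Let $\mathcal F_\ell$ be any of the families $\mathcal M_\ell,\mathcal G_\ell,\mathcal S_\ell$, and let $c:[1,\infty)\to(0,\infty)$ be nondecreasing. There are an infinite prescribed method $T$ and a constant $\kappa$ such that*
$$\varepsilon_{T_{(n)}}(\mathcal F_\ell)\le\frac{\kappa\,c(\ell)}n,\quad\forall n\ge1,\ \ell\ge1,$$
*if and only if $\int_1^\infty d\ell/c(\ell)<\infty$. The condition remains necessary if the bound is required only for $n\ge n_0(\ell)$.*

*Proof.* Necessity follows from Theorems 2.1 and 2.5(a) and Fatou's lemma. For sufficiency, let $w$ be the multiple of $1/c(\max\{1,\ell\})$ with integral one. Run the methods of Theorem 2.2 or Theorem 2.5(b) with $1,2,4,\dots$ evaluations in succession, each starting from $x_1$. After $n$ evaluations, a run of length at least $n/4$ is complete. □

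**Remark 2.7.** For split feasibility problems in least-squares form with $\|A\|\ge1$, no prescribed method guarantees the residual $O(\|A\|/n)$, or even $O(\|A\|\log(2\|A\|)/n)$. For every $\eta>0$, some prescribed method guarantees $O(\|A\|\log^{1+\eta}(2\|A\|)/n)$.

The lower bound concerns methods that access the problem through $F=A^*(I-P_Q)A$, and its proof uses inconsistent problems. We do not settle the subclass of consistent problems, nor the exact constant in Theorem 2.5.
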